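# Division Is the Expressivity Advantage of Rational Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rational networks are known to be more efficient than smooth-activation networks whose weights are bounded. We determine what remains of this advantage when the weights are free. We exhibit a rational network of constant size on $[-1,1]^2$, with one bias depending on $\varepsilon$, that cannot be approximated to error $\varepsilon$ by fewer than $\Omega(\sqrt{\log(1/\varepsilon)})$ standard units, at any depth and with any real weights. The units may mix Tanh, Sigmoid, SiLU, Mish, Softplus, ELU, ReLU, tanh-GELU, products, and softmax. The bound improves to $\Omega(\log(1/\varepsilon))$ when the weights are subexponential in the reciprocal of that bias. It also holds in this stronger form, with arbitrary weights, for one fixed target on the plane. Conversely, the smooth activations in this list approximate every rational network of size $S$ with $m$ outputs in $[-1,1]$ using size $\mathcal O(S+m\log(1/\varepsilon))$. The advantage is therefore one division per output. For the exact Gaussian GELU it disappears: size $\mathcal O(S)$ suffices at every accuracy.

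## 1 Introduction

Two activation functions can be compared by asking how large a network of one kind must be to imitate a network of the other. Tang and Townsend (2026) made this comparison between rational activations and the smooth activations of modern architectures. Their lower bound says that a GELU network with uniformly bounded parameters needs size $\Omega(\log(1/\varepsilon))$ to approximate $\varepsilon/(x^2+\varepsilon)$ to error $\varepsilon$.

That argument measures how fast curvature can grow under bounded weights. It leaves open whether the advantage comes from the activation or from the restriction on the competitor. The restriction matters. With free weights, a smooth network of constant size multiplies to arbitrary accuracy, and we show below that it approximates the same target with size $\mathcal O(\log\log(1/\varepsilon))$.

We prove that there is an advantage which no choice of weights removes. Our target is

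$$R_\delta(x,y)=\frac{x^2}{x^2+y^2+\delta^2},\qquad (x,y)\in[-1,1]^2. \tag{1}$$

For small $\delta$, it returns nearly the same function of the direction of $(x,y)$ over a long range of scales. We show that a standard network of fixed size can do this only by quantizing the direction. The difficulty is that large weights can amplify Taylor remainders and exponential tails, and can arrange cancellations among them. We control all of these effects with one valuation-theoretic invariant.

### Contributions

- We prove an $\Omega(\sqrt{\log(1/\varepsilon)})$ lower bound for (1), with no restriction on weights, depth, or connectivity.
- We prove the sharp bound $\Omega(m\log(1/\varepsilon))$ for $m$ outputs when the weights are at most $\exp(\delta^{-\eta})$, for a suitable $\eta>0$.
- We show that the cost of imitating an entire rational network is additive, with one division per output.
- We show that the exact GELU can divide at constant size. Its usual tanh surrogate cannot.
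- We extend the lower bounds to the imitation of normalization layers.

## 2 Related Work

Telgarsky (2017) and Boullé, Nakatsukasa, and Townsend (2020) compared rational functions and rational networks with ReLU networks. Lower bounds for ReLU follow by counting linear pieces (Yarotsky, 2017), which is not possible for smooth activations. The closest earlier result is the bounded-parameter separation of Tang and Townsend (2026).

On the constructive side, multiplication by finite differences is classical (Pinkus, 1999). Huang and Zhang (2026) obtain doubly exponential convergence for multiplication with bounded weights and a specially designed activation. Sun et al. (2026) realize division at constant size with the SignReLU activation.

For unrestricted weights, the usual tool is the zero bound of Khovanskii (1991), applied to networks by Karpinski and Macintyre (1997). It limits how often a network can oscillate. Our target does not oscillate, so the main work is to prove that its approximants must. For this we use the valuation inequality of Wilkie (1996) and van den Dries (1997). Adjoining exponentials in stages while tracking orders of magnitude is an idea from that literature; see also van den Dries, Macintyre, and Marker (1997). We apply it to a ring of holomorphic functions, which records the absence of division.

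## 3 Rational and Standard Neural Networks

Networks are feedforward, and skip connections are allowed. Size is the number of nonzero parameters. Errors are measured in the uniform norm, with the maximum norm on vectors.

A **rational network** has trainable rational activations of uniformly bounded degree, whose denominators do not vanish on the arguments they receive. The function $R_\delta$ is a rational network with three hidden layers. The first layer squares $x$ and $y$. The second uses $r(z)=z+1/z$, together with

$$3z=2r(2z)-r(z),\qquad 3/z=4r(z)-2r(2z),$$

to carry $1+x^2$ forward and to invert $x^2+y^2+\delta^2$. The third multiplies by taking a difference of squares. For $0<\delta\le1$, both the size and the weights are bounded by absolute constants.

A **standard network** is a finite sequence of gates of the four types

$$zz',\qquad |z|,\qquad E(z)=e^{-|z|},\qquad \ell(z)=\log(1+e^{-|z|}). \tag{2}$$

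Here $z$ and $z'$ are affine combinations of the inputs and of earlier gates. The outputs are also affine combinations. We call all coefficients, including biases, weights.

These gates generate the usual activations:

$$\mathrm{ReLU}(z)=\tfrac12(z+|z|),\qquad \mathrm{Softplus}(z)=\mathrm{ReLU}(z)+\ell(z),$$

$$\mathrm{Sigmoid}(z)=E(\mathrm{Softplus}(-z)),\qquad \mathrm{ELU}(z)=\mathrm{ReLU}(z)+E(\mathrm{ReLU}(-z))-1.$$

Thus a constant number of gates realizes each of LeakyReLU, PReLU, SELU, CELU, Tanh, LogSigmoid, SiLU, Mish, and

$$\text{tanh-GELU}(z)=\tfrac z2\Bigl(1+\tanh\bigl(\sqrt{2/\pi}\,(z+0.044715z^3)\bigr)\Bigr).$$

The last function is the one called GELU by Tang and Townsend.

Since $\log(e^a+e^b)=a+\mathrm{Softplus}(b-a)$, we can form $Z=\log\sum_{i\le p}e^{z_i}$ with $\mathcal O(p)$ gates. The softmax coordinates are $E(z_i-Z)$, so Softmax, Softmin, and LogSoftmax also cost a constant number of gates per coordinate. A lower bound on gates therefore gives a lower bound of the same order on neurons, for any mixture of these activations.

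## 4 Our Theoretical Results

Throughout, $0<\varepsilon<10^{-3}$. We give the lower bounds first and the constructions afterwards.

### 4.1 Approximation with Arbitrary Weights

**Theorem 4.1 (Separation with arbitrary weights).** *There is an absolute constant $c>0$ with the following property. For every $\varepsilon$ there is $\delta_0>0$ such that, if $0<\delta<\delta_0$, every standard network $F$ satisfying*

$$\|F-R_\delta\|_{L^\infty([-1,1]^2)}\le\varepsilon$$

*has at least $c\sqrt{\log(1/\varepsilon)}$ gates.*

The weights may depend on $\delta$ and $\varepsilon$ in any way. The proof, in Appendix A, considers a sequence of networks of fixed size with $\delta\to0$. At a generic intermediate scale, and in generic directions, their outputs have only countably many limiting values. An accurate network must therefore alternate between flat and steep behavior on the order of $1/\varepsilon$ times.

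### 4.2 The Sharp Logarithmic Bound

If the weights are too small to amplify exponential tails, we can count the limiting values directly.

**Theorem 4.2 (Quantization of directions).** *Let $h:\mathbb R^d\to\mathbb R^m$. Suppose that $h_\infty(u)=\lim_{t\to\infty}h(tu)$ exists and is continuous on an open set $U$. Suppose also that $h_\infty(U)$ cannot be covered by $3^W$ closed balls of radius $\varepsilon$.*

*Then there is $\eta>0$ such that, for $0<\delta<\eta$, no standard network with at most $W$ gates and weights of magnitude at most $\exp(\delta^{-\eta})$ approximates $h(x/\delta)$ to error $\varepsilon$ on $[-1,1]^d$.*

The proof is also in Appendix A.

**Corollary 4.3 (Logarithmic lower bounds).**

1. *For every $m$ and $\varepsilon$ there is $\eta>0$ such that, for $0<\delta<\eta$, approximating $(R_\delta(x_i,y_i))_{i\le m}$ to error $\varepsilon$ on $[-1,1]^{2m}$ with weights of magnitude at most $\exp(\delta^{-\eta})$ requires at least $m\log_3(1/(2\varepsilon))$ gates.*
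2. *With arbitrary weights, approximating the fixed function $x^2/(1+x^2+y^2)$ to error $\varepsilon$ on $\mathbb R^2$ requires at least $\log_3(1/(2\varepsilon))$ gates.*

*Proof.* For the first claim take $U=(\mathbb R^2\setminus\{0\})^m$. Then $h_\infty(U)=[0,1]^m$, and a cover needs at least $(2\varepsilon)^{-m}$ balls. If $F$ is as in the second claim, then $F(x/\delta,y/\delta)$ approximates $R_\delta$ with weights $\mathcal O(1/\delta)$. Let $\delta\to0$ and apply the first claim. ∎

### 4.3 Approximation of Full Rational Networks

The cost of division is paid only at the outputs, however many rational units the target contains.

**Theorem 4.4 (One division per output).** *Let $\sigma$ be any one of Tanh, Sigmoid, SiLU, Mish, Softplus, LogSigmoid, ELU, SELU, CELU, and tanh-GELU. Let $R:[-1,1]^d\to[-1,1]^m$ be a rational network of size $S$. Then a $\sigma$-network of size*

$$\mathcal O\Bigl(S+m\min\bigl\{\log(1/\varepsilon),\ \log\log(\kappa/\varepsilon)\bigr\}\Bigr)$$

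*approximates $R$ to error $\varepsilon$. Here $\kappa\ge1$ depends only on $R$, and the implied constant depends only on $\sigma$ and the degree bound.*

The construction is in Appendix B, where $\kappa$ bounds the ratio between the largest and smallest values of an output denominator.

For the targets in Corollary 4.3(1), the weights can be taken polynomial in $1/\delta$ when $\varepsilon$ is fixed. The target in Corollary 4.3(2) is approximated on the whole plane by a standard network with $\mathcal O(\log(1/\varepsilon))$ gates. Both parts of that corollary therefore have the correct order.

The second term in the minimum shows that, on a compact domain, a hard target must depend on $\varepsilon$. It also gives size $\mathcal O(\log\log(1/\varepsilon))$ for $\varepsilon/(x^2+\varepsilon)$, whose denominator has $\kappa=\mathcal O(1/\varepsilon)$.

### 4.4 Activations That Can Divide

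Let $\Phi$ be the standard normal distribution function. The exact GELU is $z\Phi(z)$.

**Theorem 4.5 (No advantage over the exact GELU).** *Let $\sigma$ be the exact GELU, Softsign, or $\arctan$. Every rational network of size $S$ on a compact domain is a uniform limit of $\sigma$-networks of size $\mathcal O(S)$.*

The proof, in Appendix B, extracts a negative power of the argument from the tail of $\sigma$. The converse fails. On an interval, a uniform limit of rational functions of bounded degree is rational, and $z\Phi(z)$ is not. In this sense exact-GELU networks with free weights are strictly more expressive than rational networks.

### 4.5 Gated Activations, Transformers, and Normalization

Products and softmax are part of our model. The lower bounds therefore apply to gated blocks and attention, with gates counted in the unrolled computation. They also apply to transformers in which normalization is replaced by an elementwise tanh, as proposed by Zhu et al. (2025). For $d\ge2$, write root-mean-square normalization as

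$$N_\delta(x)=\frac{x}{\sqrt{\delta^2+\|x\|_2^2/d}}.$$

**Corollary 4.6 (The cost of removing normalization).** *Let $\varepsilon$ be sufficiently small, and let $\delta$ be sufficiently small in terms of $d$ and $\varepsilon$. A standard network approximating $N_\delta$ to error $\varepsilon$ on $[-1,1]^d$ has $\Omega(\sqrt{\log(1/\varepsilon)})$ gates. If its weights have magnitude at most $\exp(\delta^{-\eta})$, for a suitable $\eta=\eta(d,\varepsilon)>0$, it has at least $(d-1)\log_3(1/\varepsilon)$ gates.*

*Proof.* Set all but the first two inputs to zero, square the first output, and divide by $d$. This adds one gate and approximates $R_{\sqrt d\,\delta}$ to error $2\varepsilon$, so Theorem 4.1 applies.

For the second claim, apply Theorem 4.2 to $h=N_1$. The image of $h_\infty$ is the sphere of radius $\sqrt d$, whose projection onto $d-1$ coordinates contains $[-1,1]^{d-1}$. ∎

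### 4.6 Implications

Rational activations have an advantage over the standard family that is independent of weight restrictions. It consists of forming ratios across many scales, and against smooth activations it is worth at most $\mathcal O(\log(1/\varepsilon))$ parameters per output, beyond a constant factor in size. Smoothness does not decide whether the advantage is present. The two versions of GELU are both analytic and numerically close, but their tails place them on opposite sides.

## 5 Limitations and Future Work

On a compact domain with completely unrestricted weights, a gap remains between $\sqrt{\log(1/\varepsilon)}$ and $\log(1/\varepsilon)$. It comes only from Khovanskii's bound. Replacing $2^{\mathcal O(W^2)}$ by $2^{\mathcal O(W)}$ in Lemma A.4 would close it. A similar obstacle appears for sigmoid networks in Yarotsky and Zhevnerchuk (2020).

Our proofs give no explicit values of $\delta_0$ or $\eta$. By Theorem 4.4, $\delta$ must be at least doubly exponentially small in the size being ruled out. Our constructions use large weights and exact arithmetic, and we make no claim about training.

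## References

- N. Boullé, Y. Nakatsukasa, and A. Townsend. Rational neural networks. *NeurIPS*, 2020.
- L. van den Dries. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bull. Amer. Math. Soc.* 15, 1986.
- L. van den Dries. T-convexity and tame extensions II. *J. Symbolic Logic* 62, 1997.
- L. van den Dries, A. Macintyre, and D. Marker. Logarithmic-exponential power series. *J. London Math. Soc.* 56, 1997.
- M. Ercegovac and T. Lang. *Digital Arithmetic*. Morgan Kaufmann, 2004.
- W. Huang and H. Zhang. Neural approximation by function composition: rigidity and doubly exponential convergence. arXiv:2609.25874, 2026.
- M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.* 54, 1997.
- A. Khovanskii. *Fewnomials*. American Mathematical Society, 1991.
- A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8, 1999.
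- L. Sun et al. Understanding diffusion models via ratio-based function approximation with SignReLU networks. arXiv:2601.21242, 2026.
- M. Tang and A. Townsend. Rational neural networks have expressivity advantages. *ICML*, 2026. arXiv:2602.12390.
- M. Telgarsky. Neural networks and rational functions. *ICML*, 2017.
- A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.
- D. Yarotsky and A. Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. *NeurIPS*, 2020.
- J. Zhu, X. Chen, K. He, Y. LeCun, and Z. Liu. Transformers without normalization. *CVPR*, 2025.

## Appendix A. Fundamental Limits of Standard Networks

This appendix proves Theorems 4.1 and 4.2 in five steps. We first turn a sequence of networks into one network over an ordered field and choose a generic scale. We then describe holomorphic functions at that scale, and show that the description survives exponentiation. The last two steps count oscillations and limiting values.

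### Step 1: A generic scale

Let $F_\nu$ be standard networks with $d$ inputs, $m$ outputs, and at most $W$ gates, and let $\delta_\nu\to0$. After passing to a subsequence, we may assume that they have the same sequence of gate types.

Fix a nonprincipal ultrafilter on the indices, and let ${}^*\mathbb R$ be the corresponding ultrapower. Its elements are real sequences, identified when they agree for almost all $\nu$ in the sense of the ultrafilter. Real functions act termwise. The rescaled networks $F_\nu(\delta_\nu\,\cdot)$ define one network $F$ with weights in ${}^*\mathbb R$. The sequence $1/\delta_\nu$ defines an infinite element $\Lambda$.

An element is *finite* if its magnitude is bounded by a real number. Its standard part $\operatorname{st}a$ is then its limit along the ultrafilter. We write $o(1)$ for an infinitesimal, possibly zero, and $a\asymp b$ if both $a/b$ and $b/a$ are finite. Let $v(a)$ be the class of $a\ne0$ under $\asymp$, written additively so that $v(ab)=v(a)+v(b)$. For a subfield $L$, let $vL$ be its group of classes and $\operatorname{st}L$ the field of standard parts of its finite elements.

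*Definable* will always refer to the ordered field equipped with $\exp$ and $\sin$ restricted to $[-1,1]$. The unrestricted exponential is not in this language. This structure is o-minimal and polynomially bounded, with field of exponents $\mathbb Q$ (van den Dries, 1986).

A subfield $L\subset{}^*\mathbb R$ is *definably closed* if it contains every element definable with parameters from $L$. Such a field is real closed, so $vL$ is a $\mathbb Q$-vector space. Write $L\langle a\rangle$ for the definable closure of $L\cup\{a\}$. We use two known facts about a definably closed $L$ containing $\Lambda$.

**(O) O-minimality.** Every $L$-definable subset of ${}^*\mathbb R$ is a finite union of points of $L$ and intervals with endpoints in $L\cup\{\pm\infty\}$.

**(V) Valuation inequality.** If $a>0$ and $v(a)\notin vL$, then

$$v(L\langle a\rangle)=vL\oplus\mathbb Q\,v(a),\qquad \operatorname{st}L\langle a\rangle=\operatorname{st}L.$$

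In particular, each nonzero element of $L\langle a\rangle$ equals $ca^q(1+o(1))$ for some $c\in L$ and $q\in\mathbb Q$.

Fact (V) is the rank-one case of the Wilkie inequality (van den Dries, 1997, Section 5). That inequality says that the rank of an extension is at least the rank of its residue field extension plus the $\mathbb Q$-dimension of its value group extension.

Let $K$ be the smallest definably closed field that contains $\Lambda$ and the weights of $F$ and is closed under $\exp$ and $\log$. It is countable, and so is $k=\operatorname{st}K$. Choose

$$\theta\in(0,1)\setminus k,\qquad t=\Lambda^\theta.$$

Then $v(t)\notin vK$. Otherwise $t\asymp c$ for some positive $c\in K$, which would give $\theta=\operatorname{st}(\log c/\log\Lambda)\in k$.

Call $u\in\mathbb R^d$ *generic* if no nonzero homogeneous polynomial over $k$ vanishes at $u$. Generic points are dense. When $d=2$, the point $(s,1)$ is generic for all but countably many $s$.

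Fix a generic $u$ and put $\xi=tu$. The corresponding input $\xi/\Lambda$ of the original networks is infinitesimal, so it lies in the unit cube.

### Step 2: Holomorphic functions at the generic scale

Let $L\supseteq K$ be definably closed, with

$$\operatorname{st}L=k,\qquad v(t)\notin vL. \tag{3}$$

Identify complex numbers with pairs of reals. Let $\mathcal H(L)$ consist of the $L$-definable functions $G$ that are holomorphic, and real at real points, on a complex polydisc $\|\zeta\|_\infty<\rho$ with $\rho\in L$ and $\rho>t$. Here holomorphic means that the ordinary functions $G_\nu$ given by the defining formula are holomorphic for almost all $\nu$.

By (3), $\rho/t$ is infinite, so $\xi$ lies in the domain of $G$. The set

$$A(L)=\{G(\xi):G\in\mathcal H(L)\}$$

is a ring containing $L$ and the coordinates of $\xi$. For $0<r<\rho$, put

$$M_G(r)=\max_{\|\zeta\|_\infty\le r}|G(\zeta)-G(0)|.$$

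**Lemma A.1 (Leading term).** *If $G\in\mathcal H(L)$ is nonconstant, there are a positive $c\in L$ and an integer $q\ge1$ such that*

$$M_G(t)=ct^q(1+o(1)),\qquad |G(\xi)|\asymp|G(0)|+M_G(t). \tag{4}$$

*Consequently, whenever $G\in\mathcal H(L)$ and $G(\xi)$ is finite,*

$$M_G(t)=o(1),\qquad \operatorname{st}G(\xi)=\operatorname{st}G(0)\in k. \tag{5}$$

*Proof.* The positive element $M_G(t)$ belongs to $L\langle t\rangle$. By (V), it equals $ct^q(1+o(1))$ with $c\in L$ and $q\in\mathbb Q$.

For each rational $\gamma>0$, the set of $r$ with $|M_G(r)/(cr^q)-1|<\gamma$ is $L$-definable and contains $t$. By (O), it contains an interval around $t$ with endpoints in $L$. By (3), that interval contains $\lambda t$ for every real $\lambda>0$. Hence

$$\operatorname{st}\frac{M_G(\lambda t)}{M_G(t)}=\lambda^q.$$

By Montel's theorem, the functions $(G_\nu(t_\nu\zeta)-G_\nu(0))/M_{G_\nu}(t_\nu)$ converge along the ultrafilter, uniformly on compact sets, to an entire function $H$. It satisfies

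$$H(0)=0,\qquad \max_{\|\zeta\|_\infty\le\lambda}|H(\zeta)|=\lambda^q\quad(\lambda>0).$$

Cauchy's estimate bounds each Taylor coefficient of degree $j$ by $\lambda^{q-j}$ for every $\lambda>0$. Thus $H$ is a nonzero homogeneous polynomial of degree $q$, and $q$ is a positive integer.

The coefficients of $H$ are the numbers $\operatorname{st}(\partial^\alpha G(0)/(\alpha!\,c))$ with $|\alpha|=q$. Derivatives at the origin are $L$-definable, so these coefficients lie in $k$. Since $u$ is generic, $H(u)\ne0$. Therefore

$$|G(\xi)-G(0)|\asymp M_G(t).$$

The class $v(c)+qv(t)$ of this quantity is outside $vL$, while $G(0)\in L$. The two terms in $G(\xi)=G(0)+(G(\xi)-G(0))$ therefore cannot cancel. This proves (4).

If $G(\xi)$ is finite, then $G(0)$ and $M_G(t)$ are finite by (4). Since $v(M_G(t))\ne0$, the latter is infinitesimal, and (5) follows. For constant $G$, (5) is immediate. ∎

**Lemma A.2 (Local composition).** *Let $G\in\mathcal H(L)$. After shrinking the polydisc, the following hold.*

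1. *If $M_G(t)=o(1)$, then $e^{G-G(0)}$ and $\log(1+G-G(0))$ belong to $\mathcal H(L)$.*
2. *If $G(\xi)$ is finite, then $e^G\in\mathcal H(L)$.*
3. *If $0\le G(\xi)\le1$, then $\log(1+G)\in\mathcal H(L)$.*

*Proof.* In the first case, $\{r:M_G(r)<1/4\}$ is an $L$-definable interval containing $t$. Its upper endpoint lies in $L$, and so exceeds $t$. Restrict $G$ to the polydisc of this radius. The complex functions $e^w$ and $\log(1+w)$ are definable for $|w|<1/4$, which proves the first claim.

In the other two cases, $M_G(t)=o(1)$ and $G(0)$ is finite, by (5). For a sufficiently large integer $N$, we have $e^{G(0)}=(e^{G(0)/N})^N\in L$. This proves the second claim.

For the third, $a=1+G(0)$ lies in $[1/e,e]$, so $\log a\in L$. Apply the first claim to $G/a$ and use

$$\log(1+G)=\log a+\log\bigl(1+(G-G(0))/a\bigr).\qquad∎$$

### Step 3: Exponentials of arbitrary arguments

Call a definably closed field $L\supseteq K$ *admissible* if it satisfies (3) and each element of $vL$ equals $v(e^w)$ for some $w\in A(L)$ with $e^w\in L$. The field $K$ is admissible because it is closed under logarithms.

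The next lemma is the central step. Its proof shows that exponentials cannot supply the factor $1/t$ needed to normalize the input.

**Lemma A.3 (Exponential extension).** *If $L$ is admissible and $z\in A(L)$, then $e^z\in A(L')$ for some admissible $L'\supseteq L$.*

*Proof.* Suppose first that $v(e^z)\in vL+\mathbb Q\,v(t)$. Then $e^z\asymp e^wt^q$ with $q\in\mathbb Q$, $w\in A(L)$, and $e^w\in L$. Taking logarithms shows that $z-w-q\theta\log\Lambda$ is finite. Hence

$$\frac{z-w}{\log\Lambda}\in A(L)\quad\text{has standard part }q\theta.$$

By (5), $q\theta\in k$. Since $\theta\notin k$, we get $q=0$. Thus $z-w$ is finite, and Lemma A.2(2) gives $e^z=e^we^{z-w}\in A(L)$. We take $L'=L$.

Otherwise, put $L'=L\langle e^z\rangle$. By (V),

$$\operatorname{st}L'=k,\qquad vL'=vL\oplus\mathbb Q\,v(e^z).$$

If $v(t)$ belonged to $vL'$, its coefficient on $v(e^z)$ would be nonzero by (3). Solving for $v(e^z)$ would put us in the first case. So $L'$ satisfies (3).

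Finally, $A(L)\subseteq A(L')$. Every element of $vL'$ has the form $v(e^{w+qz})$, where $w+qz\in A(L)$ and $e^{w+qz}=e^w(e^z)^q\in L'$. Thus $L'$ is admissible, and $e^z\in L'\subseteq A(L')$. ∎

We now evaluate $F$ at $\xi$ gate by gate, starting from $L=K$. Affine combinations, products, and $|z|=\pm z$ stay in $A(L)$. An $E$ gate is handled by Lemma A.3. An $\ell$ gate is handled by Lemma A.3 followed by Lemma A.2(3).

Each output therefore belongs to $A(L)$ for some admissible $L$. The field $L$ may depend on $u$, but $k$ does not. By (5),

$$\operatorname{st}F(tu)\in k^m\quad\text{whenever $u$ is generic and $F(tu)$ is finite.} \tag{6}$$

### Step 4: Proof of Theorem 4.1

We use Khovanskii's theorem in one variable. Let $f_1,\dots,f_r$ be analytic on $\mathbb R$, and suppose that each $f_j'$ is a polynomial of degree at most $\alpha$ in $s,f_1,\dots,f_j$. Then a polynomial of degree at most $\beta$ in $s,f_1,\dots,f_r$ either vanishes identically or has at most $2^{r(r-1)/2}\beta(\alpha+\beta)^r$ real zeros. The following consequence is standard.

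**Lemma A.4 (Sign changes).** *A standard network with one input, one output, and $W\ge1$ gates changes sign at most $2^{\mathcal O(W^2)}$ times.*

*Proof.* At each of the last three types of gate in (2), choose a sign $\omega$ and replace $|z|$ by $\omega z$. This gives at most $2^W$ analytic networks.

In each one, list the functions $f=e^{-\omega z}$, $p=1/(1+f)$, and $\log(1+f)$ in gate order. Their derivatives are $-\omega z'f$, $-p^2f'$, and $pf'$, where primes denote differentiation in $s$. This is a chain as above, with $r\le3W$ and $\alpha=2^{\mathcal O(W)}$. All gate arguments and the output are polynomials of degree at most $2^W$ in $s$ and the chain.

Over all sign choices, collect the zeros of those arguments and outputs that do not vanish identically. There are $2^{\mathcal O(W^2)}$ such points. On each complementary interval, induction over the gates shows that the original network agrees with one of the analytic networks. Its output has constant sign there. ∎

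Suppose that networks with at most $W$ gates approximate $R_{\delta_\nu}$ to error $\varepsilon$ along some sequence $\delta_\nu\to0$. It suffices to prove that $W\ge c\sqrt{\log(1/\varepsilon)}$. With $F$ and $t$ as in Step 1,

$$\Bigl|F(ts,t)-\frac{s^2}{1+s^2}\Bigr|\le\varepsilon+o(1),\qquad 1\le s\le2. \tag{7}$$

Choose $N=\lfloor1/(80\varepsilon)\rfloor$ consecutive intervals in $[1,2]$, each of length $40\varepsilon$, separated by gaps of length $40\varepsilon$. Each contains uncountably many $s$ for which $(s,1)$ is generic. Since $k$ is countable, (6) gives real numbers $a_i<b_i$ in the $i$th interval with

$$\operatorname{st}F(ta_i,t)=\operatorname{st}F(tb_i,t).$$

Put $g(s)=F(ts,t)-2s/25$. Then $g(b_i)<g(a_i)$. The derivative of $s^2/(1+s^2)$ is at least $4/25$ on $[1,2]$, so (7) also gives

$$g(a_{i+1})-g(b_i)\ge\tfrac2{25}\cdot40\varepsilon-2\varepsilon+o(1)>0.$$

These finitely many inequalities hold simultaneously for the real function $g_\nu$ at some index $\nu$. Let $D_\mu(s)=g_\nu(s+\mu)-g_\nu(s)$. As $\mu\downarrow0$,

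$$\frac1\mu\int_a^bD_\mu(s)\,ds\longrightarrow g_\nu(b)-g_\nu(a).$$

For small $\mu$, the function $D_\mu$ is therefore negative somewhere in each $(a_i,b_i)$ and positive somewhere in each $(b_i,a_{i+1})$. In particular, $W\ge1$. Since $D_\mu$ is a standard network with at most $2W$ gates, Lemma A.4 yields

$$2N-2\le2^{\mathcal O(W^2)}.$$

This proves the theorem. ∎

### Step 5: Proof of Theorem 4.2

Suppose that the theorem fails. Then there are $\delta_\nu<1/\nu$ and $\varepsilon$-approximating networks with at most $W$ gates and weights bounded by $\exp(\delta_\nu^{-1/\nu})$. Form $F$, $K$, and $t$ as in Step 1.

Call $a\in{}^*\mathbb R$ *moderate* if $|a|\le\exp(\Lambda^\gamma)$ for every real $\gamma>0$. Call it *negligible* if $|a|\le\exp(-\Lambda^\gamma)$ for some real $\gamma>0$. The moderate elements form a ring, and the negligible elements form an ideal in it.

The weights and the coordinates of $\xi$ are moderate, and hence so are all gate values. The functions $|\cdot|$, $E$, and $\ell$ are $1$-Lipschitz. Changing gate values by negligible amounts therefore changes all later values by negligible amounts.

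Fix a generic $u\in U$. We replace the gates in order by functions in $\mathcal H(K)$, making only negligible changes at $\xi=tu$. Product gates are kept. For any other gate, let $G\in\mathcal H(K)$ be its current argument, and choose $\omega=\pm1$ with $\omega G(\xi)\ge0$.

- An absolute-value gate is replaced by $\omega G$.
- An $E$ or $\ell$ gate with $M_G(t)=o(1)$ is replaced by $e^{-\omega G}$ or $\log(1+e^{-\omega G})$, respectively. These belong to $\mathcal H(K)$ by Lemma A.2(1) and (3), because $e^{-\omega G(0)}\in K$.
- Every other $E$ or $\ell$ gate is replaced by zero.

The first two replacements do not change the value at $\xi$. In the third case, Lemma A.1 gives $M_G(t)=ct^q(1+o(1))$ with $c\in K$ and $q\ge1$. This quantity is neither infinitesimal nor comparable to $1$, so it is infinite. Thus

$$\frac{\log M_G(t)}{\log\Lambda}=\frac{\log c}{\log\Lambda}+q\theta+o(1)$$

is positive. It is not infinitesimal, since that would imply $\theta\in k$. By (4), $|G(\xi)|\ge\Lambda^\gamma$ for some real $\gamma>0$. As $0\le\ell\le E$, the discarded value is negligible.

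Let $\widetilde F\in\mathcal H(K)^m$ be the resulting output. It differs negligibly from $F$ at $\xi$, so $\widetilde F(\xi)$ is within $\varepsilon+o(1)$ of $h_\infty(u)$. Applying (5) to each coordinate gives

$$\|h_\infty(u)-\operatorname{st}\widetilde F(0)\|_\infty\le\varepsilon.$$

The vector $\widetilde F(0)$ depends on $u$ only through the replacements made. Each gate has at most three: $\omega=1$, $\omega=-1$, or zero. Hence at most $3^W$ closed balls of radius $\varepsilon$ contain $h_\infty(u)$ for all generic $u\in U$. By density and continuity they cover $h_\infty(U)$, a contradiction. ∎

## Appendix B. Smooth Neural Network Approximation of Rational Networks

This appendix proves Theorems 4.4 and 4.5. We first collect arithmetic blocks and postpone all divisions to the outputs. We then divide in two ways, adapting nonrestoring division and Goldschmidt's iteration from computer arithmetic (Ercegovac and Lang, 2004). Finally, we treat the activations that divide directly.

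### Step 1: Arithmetic blocks

Call a continuous function on an open set *available* if one fixed $\sigma$-architecture approximates it arbitrarily well on every compact subset. By uniform continuity, a circuit made from a fixed list of available functions can be approximated arbitrarily well on a compact domain, at a constant factor in size. A locally uniform limit of functions available through the same architecture is again available.

Every activation in the two theorems is analytic near some $a$ with $\sigma''(a)\ne0$. As $\mu\to0$,

$$\frac{\sigma(a+\mu z)+\sigma(a-\mu z)-2\sigma(a)}{\mu^2\sigma''(a)}\longrightarrow z^2. \tag{8}$$

So squares and products are available.

For Theorem 4.4 we also need an available odd, nondecreasing function $\varphi$ with limit $1$ at $+\infty$. For Tanh and Sigmoid, take $\varphi=\tanh$. Each remaining activation differs from ReLU by a bounded function, after a reflection or a constant rescaling if necessary. Then $\mu\sigma(z/\mu)=\mathrm{ReLU}(z)+\mathcal O(\mu)$, and we take

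$$\varphi(z)=\mathrm{ReLU}(z+1)-\mathrm{ReLU}(z-1)-1.$$

### Step 2: Postponing divisions

Represent each value of the rational network as $P/Q$, where $Q$ does not vanish on the cube. A sum is represented by the pair $(P_1Q_2+P_2Q_1,\,Q_1Q_2)$. An activation $p/q$ of degree at most $D$ is represented by

$$\bigl(Q^Dp(P/Q),\ Q^Dq(P/Q)\bigr).$$

Both entries are polynomials of bounded degree in $P$ and $Q$, and the second does not vanish. All output pairs are therefore computed with $\mathcal O(S)$ additions and multiplications.

Replace each output pair by $(PQ,Q^2)$ and rescale it. For some $\kappa$ depending only on $R$, we then have

$$|P|\le Q,\qquad 1/\kappa\le Q\le1.$$

It remains to compute each quotient to error $\varepsilon/2$ using available blocks. Replacing the blocks by $\sigma$-networks uses the other half of the tolerance.

### Step 3: Division at a cost independent of $\kappa$

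Let $n=\lceil\log_2(4/\varepsilon)\rceil$, and choose $\lambda>0$ with $\varphi(\lambda/(2\kappa))\ge1-2^{-n}$. Define

$$P_0=P,\qquad b_j=\varphi(\lambda P_j),\qquad P_{j+1}=2P_j-b_jQ.$$

With $y_j=P_j/Q$, this gives the exact identity

$$\frac PQ=\sum_{j=0}^{n-1}2^{-j-1}b_j+2^{-n}y_n.$$

If $0\le y_j\le1/2$, then $0\le b_j\le1$, so $|y_{j+1}|\le1$. If $y_j>1/2$, then $0<y_{j+1}\le2y_j-1+2^{-n}$. Negative values are symmetric. Induction gives

$$|y_j|\le1+(2^j-1)2^{-n}.$$

Hence the sum approximates $P/Q$ to error $2^{1-n}\le\varepsilon/2$, using $\mathcal O(\log(1/\varepsilon))$ blocks.

This step uses no upper bound on $Q$. With $P=x^2$ and $Q=1+x^2+y^2$, it gives the standard network on $\mathbb R^2$ mentioned after Theorem 4.4.

For $R_\delta$, take $P=x^2$, $Q=x^2+y^2+\delta^2$, and $\lambda=\mathcal O(n\delta^{-2})$. For fixed $n$, all values and Lipschitz constants in the circuit are bounded by a power of $1/\delta$. The replacements in Step 1 have weights $\mathcal O(\mu^{-2})$, and their errors are at most $\mu$ times such a power. It therefore suffices to take $\mu$ equal to a large power of $\delta$. All weights are then polynomial in $1/\delta$.

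### Step 4: Division by range reduction

Suppose that $a^2\le Q\le1$, with $0<a\le1$. Put

$$\chi=\tfrac12\bigl(1-\varphi(\lambda(Q-a/2))\bigr)\in[0,1].$$

Then $\chi\ge1/2$ when $Q\le a/2$. For large $\lambda$, we also have $\chi\le a$ when $Q\ge a$. Multiply both $P$ and $Q$ by $(1+\chi/a)/2$.

Considering $Q\ge a$ and $Q\le a$ separately shows that the new denominator is at most $1$. Considering $Q\ge a/2$ and $Q\le a/2$ shows that it is at least $a/4$. One step thus replaces $\kappa$ by $4\sqrt\kappa$. After $\mathcal O(\log\log(\kappa/\varepsilon))$ steps, we have $1/32\le Q\le1$.

Now repeatedly multiply $P$ and $Q$ by $2-Q$. Each step squares $1-Q$ and preserves the quotient. After $\mathcal O(\log\log(1/\varepsilon))$ steps,

$$|P-P/Q|=|P/Q|\,(1-Q)\le\varepsilon/2.$$

Using the cheaper of Steps 3 and 4 at each output proves Theorem 4.4. ∎

### Step 5: Division from the tail of an activation

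For Softsign, $\sigma(z)=z/(1+|z|)$, and for $\arctan$, we have

$$\lambda\bigl(\sigma(+\infty)-\sigma(\lambda w)\bigr)\longrightarrow1/w\qquad(\lambda\to\infty),$$

locally uniformly for $w>0$.

For $\sigma(z)=z\Phi(z)$, the classical expansion of the Gaussian tail reads

$$\sigma(-s)=-\frac{e^{-s^2/2}}{\sqrt{2\pi}}\bigl(1-s^{-2}+\mathcal O(s^{-4})\bigr),\qquad s\to\infty. \tag{9}$$

It follows that $\sigma(-\lambda+z/\lambda)/\sigma(-\lambda)\to e^z$ locally uniformly. So the exponential is available. Applying (9) again gives

$$\lambda^2\Bigl(1+\sqrt{2\pi}\,e^{\lambda^2w^2/2}\,\sigma(-\lambda w)\Bigr)\longrightarrow w^{-2},$$

locally uniformly for $w>0$. The left side is a circuit of available blocks whose shape does not depend on $\lambda$. Multiplying by $w$ shows that $1/w$ is available on $(0,\infty)$.

In all three cases, the identity $1/w=w\cdot(1/w^2)$ makes the reciprocal available on $\mathbb R\setminus\{0\}$. Together with (8), this makes every rational activation of bounded degree available away from its poles, at bounded size. Replacing the activations one at a time proves Theorem 4.5. ∎
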